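# A Short Proof of the Stability Criteria for Linear Systems with an Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the conditions of Amaya and Goberna for a linear system, possibly infinite, to keep a solution in a fixed set $X\subset\mathbb R^n$ under small uniform perturbations of its coefficients. Each equation is replaced by a strict inequality, in both possible directions, and is recovered by moving along a segment. When $X$ is convex with nonempty interior and the coefficients are bounded, stability is thus shown to be equivalent to linear independence of the equations together with a strong Slater point in the interior of $X$. For any convex $X$ and arbitrary coefficients, the same argument shows that it suffices to test perturbations of the right-hand side.

**Key words** Stability, linear systems, strong Slater condition, semi-infinite programming

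## 1 Introduction

Fix a nonempty set $X\subset\mathbb R^n$ and a system

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\},$$

where the index sets $W$ and $E$ are disjoint, of any cardinality, and $T:=W\cup E\neq\emptyset$. Let $F$ be its solution set in $\mathbb R^n$, and call $\sigma$ *consistent* if $F\cap X\ne\emptyset$. Writing $z_t:=(a_t,b_t)$, the distance from $\sigma$ to a system $\sigma_1$ with the same index sets and with coefficients $z_t^1$ is

$$d(\sigma_1,\sigma)=\sup_{t\in T}\|z^1_t-z_t\|_\infty .$$

The system $\sigma$ is *stably consistent* (*stably inconsistent*) if all systems close enough to it are consistent (inconsistent). It is *RHS-stably consistent* if all systems close enough to it and having the same vectors $a_t$ are consistent.

For $E=\emptyset$ and $X=\mathbb R^n$, stable consistency was characterized in [4]. The general case is the subject of Amaya and Goberna [2], whose main result consists of their Propositions 1–3 and the equivalences derived from them in their Corollaries 1 and 2 (we use the numbering of the April 2005 version). Our aim is to prove all of this by a shorter argument.

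The proof in [2] reaches its necessary conditions through an asymptotic consistency criterion for characteristic cones. It produces a Slater point by three separation arguments and the Farkas lemma. For sufficiency, it completes the equations to a square system and applies Cramer's rule. We organize everything around one condition instead: *however the equations are turned into inequalities, the resulting system has a uniformly strict solution in $X$*. This condition follows at once from RHS-stability, and it survives perturbation because it is witnessed by finitely many points. On a convex set, a brief induction turns these points into an exact solution. That induction gives both the Slater point and the solutions of the perturbed systems. It replaces two of the three separations, the Farkas lemma and Cramer's rule, and no consistency criterion is needed.

Several ingredients are borrowed. The principle that linear equations are solvable once all their one-sided versions are solvable is due to Rohn [9] (see also [10], and [5] for related results on interval systems); our Lemma 1 is a variant of it. The sign vectors, the particular perturbations used below and the separation step in Proposition 2 come from [2], where one point per sign vector already appears inside a proof. For closed convex $X$ and bounded coefficients, the link between right-hand-side and general perturbations goes back to Robinson's theory [7], which rests on open mapping arguments in Banach spaces. Distance to ill-posedness and metric regularity are studied in [3] for $X=\mathbb R^n$ and finite $E$, and related questions for convex systems in [6]. Continuity of the feasible set in the present setting is treated in [1]. We have not compared the full texts of these works, and we claim no priority for the statements below that go beyond [2].

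Section 2 sets up the notation and proves the lemma. Section 3 proves the main result. Section 4, which is not needed for it, gives direct proofs of the two propositions of [2] on stable inconsistency.

## 2 Preliminaries

We write conv, cl, int and rint for convex hull, closure, interior and relative interior, and we set $\inf\emptyset=+\infty$. Put

$$\hat x:=(x,-1),\qquad g_t(x):=a_t'x-b_t=z_t'\hat x,$$

$$C(X):=\{z\in\mathbb R^{n+1}\mid z'\hat x\ge0\text{ for all }x\in X\}.$$

The set $C(X)$ is a convex cone containing $0_{n+1}$ and $(0_n,-1)$. Since $\operatorname{cl}\operatorname{conv}X$ is the intersection of the closed halfspaces containing $X$,

$$x\in\operatorname{cl}\operatorname{conv}X\iff z'\hat x\ge0\ \text{ for all }z\in C(X).\tag{1}$$

Besides (1), we use only the following textbook facts on nonempty convex sets in finite dimension [8, Sections 6 and 11]:

- A closed convex set is strongly separated from any point outside it.
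- Two convex sets with disjoint relative interiors are separated by a hyperplane.
- A convex set with nonempty interior has the same closure as its interior.
- A convex cone other than the whole space lies in a closed halfspace whose boundary contains the origin.

As in [2], $x$ is a *strong Slater (SS) point* of $\sigma$ if $g_t(x)=0$ for all $t\in E$ and $\inf_{t\in W}g_t(x)>0$. Let $\Delta$ be the set of functions $\delta:T\to\{-1,1\}$ equal to $1$ on $W$. The system $\sigma$ is *G-consistent* if, for every $\delta\in\Delta$,

$$0_{n+1}\notin D_\delta:=\operatorname{cl}\big[C(X)+\operatorname{conv}\{\delta_tz_t,\ t\in T\}\big].$$

We call $x$ a *$\delta$-point* of $\sigma$ if

$$\inf_{t\in T}\delta_tg_t(x)>0,$$

and we say that a set $Y$ *surrounds* $\sigma$ if it contains a $\delta$-point for every $\delta\in\Delta$. For each $\delta$, the $\delta$-points form a convex set, which is open if $\{a_t,\ t\in T\}$ is bounded.

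**Lemma 1** *If $E$ is finite and a convex set $Y$ surrounds $\sigma$, then $Y$ contains an SS point of $\sigma$.*

**Proof:** We use induction on $|E|$, allowing $T$ to be empty. If $E=\emptyset$, then $\Delta$ has a single element $\delta$, and $\delta$-points are SS points.

Otherwise, fix $s\in E$ and let $\sigma_0$ be $\sigma$ without the equation of index $s$. A sign vector $\delta$ for $\sigma_0$ extends to $T$ in two ways. Hence $Y$ contains two $\delta$-points $x^+,x^-$ of $\sigma_0$ with $g_s(x^+)>0>g_s(x^-)$. The segment joining them consists of $\delta$-points of $\sigma_0$ and contains a zero of $g_s$. So the convex set $\{x\in Y\mid g_s(x)=0\}$ surrounds $\sigma_0$. By induction it contains an SS point of $\sigma_0$, and this is an SS point of $\sigma$. $\square$

## 3 Stable consistency

Each of the next three propositions contains the one with the same number in [2].

**Proposition 1** *Each of the following statements implies the next:*

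*(i) $\sigma$ is RHS-stably consistent.*

*(ii) $X$ surrounds $\sigma$.*

*(iii) $\sigma$ is G-consistent.*

*(iv) The family $\{a_t,\ t\in E\}$ is linearly independent (so $|E|\le n$).*

*If (i) holds and $\{a_t,\ t\in T\}$ is bounded, then no hyperplane separates $F$ from $X$, and $(\operatorname{rint}F)\cap(\operatorname{rint}\operatorname{conv}X)\neq\emptyset$.*

**Proof:** (i) $\Rightarrow$ (ii). For small $\varepsilon>0$, the system with right-hand side $b_t+\varepsilon\delta_t$ has a solution $x\in X$. It satisfies $\delta_tg_t(x)\ge\varepsilon$ for all $t\in T$.

(ii) $\Rightarrow$ (iii). If $x\in X$ and $\delta_tg_t(x)\ge\varepsilon>0$ for all $t\in T$, then $z'\hat x\ge\varepsilon$ for all $z\in D_\delta$. Thus $0_{n+1}\notin D_\delta$.

(iii) $\Rightarrow$ (iv). Suppose $\sum_{t\in E}\alpha_ta_t=0_n$ for some finitely supported $\alpha$ with $\sum_t|\alpha_t|=1$. Changing the sign of $\alpha$ if necessary, assume $\gamma:=\sum_t\alpha_tb_t\ge0$. Choose $\delta\in\Delta$ with $\alpha_t=|\alpha_t|\delta_t$ on $E$. Then

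$$0_{n+1}=(0_n,-\gamma)+\sum_{t\in E}|\alpha_t|\,\delta_tz_t\in D_\delta,$$

contrary to (iii).

For the last assertion, suppose that $w\neq0_n$ and $w'y\le w'x$ for all $y\in F$, $x\in X$. After scaling $w$ down, the system with right-hand side $b_t-a_t'w$ has a solution $x\in X$, by (i) and boundedness. Then $y:=x+w\in F$ and $w'y>w'x$, a contradiction. So the nonempty convex sets $F$ and $\operatorname{conv}X$ cannot be separated, and their relative interiors meet. $\square$

**Proposition 2** *Let $\sigma$ be G-consistent, and suppose that $\inf_{t\in W}g_t(x^0)>-\infty$ for some $x^0\in\operatorname{cl}\operatorname{conv}X$. Then $\operatorname{cl}\operatorname{conv}X$ surrounds $\sigma$ and contains an SS point of $\sigma$.*

**Proof:** By Proposition 1, $E$ is finite. So, given $\delta\in\Delta$, there is $M\ge0$ with $\delta_tg_t(x^0)\ge-M$ for all $t\in T$. Separating the origin strongly from $D_\delta$ and rescaling, we obtain $p=(v,-\beta)\in\mathbb R^n\times\mathbb R$ such that

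$$(\lambda z+\delta_tz_t)'p\ge M+1\quad\text{for all }\lambda\ge0,\ z\in C(X),\ t\in T.$$

Taking $\lambda=0$ gives $\delta_tz_t'p\ge M+1$. Letting $\lambda\to\infty$ gives $z'p\ge0$ on $C(X)$, and in particular $\beta\geq0$.

Set $x:=(v+x^0)/(1+\beta)$, so that $(1+\beta)\hat x=p+\hat x^0$. By (1), $x\in\operatorname{cl}\operatorname{conv}X$, and $(1+\beta)\,\delta_tg_t(x)\ge1$ for all $t\in T$. Thus $\operatorname{cl}\operatorname{conv}X$ surrounds $\sigma$, and Lemma 1 provides the SS point. $\square$

A suitable $x^0$ exists if $F\cap\operatorname{cl}X\neq\emptyset$, and any $x^0\in X$ will do if the coefficients $\{z_t,\ t\in T\}$ are bounded. These are the two cases considered in [2], where $X$ is also assumed convex and $E$ finite. The hypothesis on $x^0$ cannot be omitted.

**Example 1** Let $X=\mathbb R$ and $\sigma=\{x\ge r,\ r\in\mathbb N\}$, the system of [2, Example 7]. Every point of $D_\delta$ has first coordinate $1$, so $\sigma$ is G-consistent, although it has no solution.

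**Proposition 3** *The system $\sigma$ is stably consistent in each of the following cases:*

*(i) Some convex set $Y\subset X$ surrounds $\sigma$.*

*(ii) $E=\emptyset$ and $X$ contains an SS point $\bar x$.*

*(iii) $\operatorname{int}X$ contains an SS point $\bar x$, $\{a_t,\ t\in E\}$ is linearly independent, and $\{a_t,\ t\in T\}$ is bounded.*

**Proof:** (i) By Proposition 1, $E$ and hence $\Delta$ are finite. Choose a $\delta$-point $x^\delta\in Y$ for each $\delta\in\Delta$. Passing from $\sigma$ to $\sigma_1$ changes each value $g_t(x^\delta)$ by at most $d(\sigma_1,\sigma)\|\hat x^\delta\|_1$. So, for $\sigma_1$ close enough to $\sigma$, every $x^\delta$ is also a $\delta$-point of $\sigma_1$. By Lemma 1, $\sigma_1$ has a solution in $Y$.

(ii) Apply (i) with $Y=\{\bar x\}$.

(iii) Let $Y\subset X$ be a ball centered at $\bar x$. Given $\delta\in\Delta$, linear independence provides $u$ with $a_t'u=\delta_t$ for all $t\in E$. For $\lambda>0$,

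$$\delta_tg_t(\bar x+\lambda u)=\lambda\quad(t\in E),\qquad g_t(\bar x+\lambda u)\ge g_t(\bar x)-\lambda\sup_{s\in T}|a_s'u|\quad(t\in W).$$

Hence $\bar x+\lambda u$ is a $\delta$-point in $Y$ for small $\lambda$, and (i) applies. $\square$

The requirement $\bar x\in X$ in (ii) is left implicit in the statement in [2], but its proof uses it. It is needed, as $X=\{-1\}$ and $\sigma=\{x\ge0\}$ show.

**Corollary 1** *If $X$ is convex, $\operatorname{int}X\ne\emptyset$ and the coefficients of $\sigma$ are bounded, the following statements are equivalent:*

*(i) $\sigma$ is stably consistent.*

*(ii) $\sigma$ is RHS-stably consistent.*

*(iii) $\sigma$ is G-consistent.*

*(iv) $\{a_t,\ t\in E\}$ is linearly independent and $\operatorname{int}X$ contains an SS point of $\sigma$.*

**Proof:** (i) $\Rightarrow$ (ii) is trivial, (ii) $\Rightarrow$ (iii) is in Proposition 1, and (iv) $\Rightarrow$ (i) is in Proposition 3.

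Assume (iii). Proposition 1 gives linear independence. By Proposition 2, each of the open sets of $\delta$-points meets $\operatorname{cl}X=\operatorname{cl}\operatorname{int}X$, and therefore meets $\operatorname{int}X$. Lemma 1 with $Y=\operatorname{int}X$ gives (iv). $\square$

The case $X=\mathbb R^n$ is Corollary 1 of [2]; the linear independence that accompanies G-consistency there is automatic, by Proposition 1. The case $X=\mathbb R^n_+$, $W=\emptyset$, $|E|<\infty$ gives Corollary 2 of [2].

Without boundedness or interior points, we still have the following.

**Corollary 2** *If $X$ is convex, then $\sigma$ is stably consistent if and only if it is RHS-stably consistent, and if and only if $X$ surrounds $\sigma$. If, in addition, $X$ is closed and $\sigma$ is consistent, these properties are equivalent to G-consistency.*

**Proof:** The first assertion follows from Propositions 1 and 3(i). The second follows from Propositions 1 and 2, with $x^0\in F\cap X$. $\square$

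Convexity cannot be dropped here.

**Example 2** Let $X=\{x\in\mathbb R^2\mid x_1x_2=1\}\cup\{0_2\}$ and $\sigma=\{x_1=0\}$. Every vertical line meets $X$, so $\sigma$ is RHS-stably consistent. For $0<\eta<4$, the line $x_1+\eta x_2=\eta$ misses $X$, because it avoids the origin and $x_1^2-\eta x_1+\eta$ has no real root. So $\sigma$ is not stably consistent.

## 4 Stable inconsistency

Let $K^X$ be the convex cone generated by $C(X)$, the vectors $z_t$ ($t\in W$) and the vectors $\pm z_t$ ($t\in E$). A vector $p=(v,-\beta)$ is nonnegative on $K^X$ exactly when

$$z_t'p\ge0\ \ (t\in W),\qquad z_t'p=0\ \ (t\in E),\qquad z'p\ge0\ \ (z\in C(X)),\tag{2}$$

and then $\beta\ge0$. Since $(0_n,-1)\in K^X$, we have $(0_n,1)\in\operatorname{int}K^X$ if and only if $K^X=\mathbb R^{n+1}$. This holds if and only if (2) has no nonzero solution.

**Proposition 4** *The system $\sigma$ is stably inconsistent in each of the following cases:*

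*(i) $(0_n,1)\in\operatorname{int}K^X$.*

*(ii) $X$ is closed, $F$ is nonempty and bounded, and $F\cap X=\emptyset$.*

**Proof:** Suppose that there are systems $\sigma_k\to\sigma$ with solutions $x^k\in X$. Along a subsequence, $\hat x^k/\|\hat x^k\|$ tends to a unit vector $p=(v,-\beta)$. Taking limits in each constraint shows that $p$ satisfies (2), which rules out (i).

If $\beta>0$, the subsequence of points $x^k$ tends to $v/\beta\in F\cap\operatorname{cl}X$. If $\beta=0$, then $v\neq0_n$ and $F+\mathbb R_+v\subset F$. Either case rules out (ii). $\square$

**Proposition 5** *Let $\sigma$ be stably inconsistent with bounded coefficients, let $X$ be closed and convex, and suppose that some $\bar x\in X$ satisfies all the equations of $\sigma$. Then $(0_n,1)\in\operatorname{int}K^X$.*

**Proof:** Otherwise, (2) has a solution $p=(v,-\beta)\neq0_{n+1}$. If $\beta>0$, then $v/\beta\in F\cap X$ by (1), which is impossible. So $\beta=0$ and $v\ne0_n$.

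By (1) and (2), for every $\lambda\ge0$ the point $\bar x+\lambda v$ lies in $X$ and satisfies the equations. For any $\varepsilon>0$ and all $t\in W$,

$$(a_t+\varepsilon v)'(\bar x+\lambda v)-b_t\ge g_t(\bar x)+\varepsilon v'\bar x+\lambda\varepsilon\, v'v .$$

By boundedness, the right-hand side is positive for all $t\in W$ once $\lambda$ is large. Replacing $a_t$ by $a_t+\varepsilon v$ for $t\in W$ therefore gives consistent systems arbitrarily close to $\sigma$, a contradiction. $\square$
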